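\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{setspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof that the Brownian bridge is a physics-informed prior for the Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A field governed by the Poisson equation can be estimated from noisy data by minimizing a least-squares misfit plus the Dirichlet energy.
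Alberts and Bilionis identified the minimizer as the posterior mean under a Brownian bridge prior centered at the solution of the equation.
We derive this theorem from a single covariance computation: the gradient of the loss, evaluated at the random field, is uncorrelated with the data.
The gradient therefore vanishes at the posterior mean.
Neither estimator has to be computed, and the proof uses no regression formula, matrix inverse, representer theorem, or eigenfunction expansion.
It covers point measurements in one dimension and continuous linear measurements in every dimension.
For point measurements in higher dimensions, we show that the statement fails.
We also give a direct proof of the same authors' theorem on model-form error.
\end{abstract}

\onehalfspacing

\section{Introduction}

A physical law can enter an estimation problem as a penalty or as a prior, and it is useful to know when the two choices give the same answer.
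We study this question for the Poisson equation
\begin{equation}
    \label{eqn:poisson}
    -\Delta u = q \quad \text{in } \Omega = [0,1]^d, \qquad u = 0 \quad \text{on } \partial\Omega,
\end{equation}
with $q \in L^2(\Omega)$.
Its weak solution $u^0 \in H^1_0(\Omega)$ minimizes the energy
\begin{equation}
    \label{eqn:energy}
    E(v) \coloneqq \int_\Omega \frac12 \|\nabla v\|^2 - qv \: d\Omega .
\end{equation}
The data are
\begin{equation}
    \label{eqn:data}
    y_i = R_i u + \gamma_i, \qquad i = 1,\dots,n,
\end{equation}
where each $R_i$ is a continuous linear functional on $H^1_0(\Omega)$, and the $\gamma_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, $\sigma>0$, and independent of $u$.
The basic example is $d=1$ and $R_i u = u(x_i)$.

Used as a penalty, the physics leads to the loss
\begin{equation}
    \label{eqn:loss}
    \mathcal L(v) \coloneqq \frac{1}{2n}\sum_{i=1}^n (R_i v - y_i)^2 + rE(v), \qquad v \in H^1_0(\Omega).
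\end{equation}
Used as a prior, it leads to the Gaussian process (GP) $u \sim \mathcal{GP}(u^0,\beta^{-1}k)$, where $\beta>0$ and $k$ is the Green's function of eq.~(\ref{eqn:poisson}).
For $d=1$ this is a shifted and scaled Brownian bridge.
The central theorem of Alberts and Bilionis~\cite[Theorem 3.1]{AB} says that the posterior mean is the minimizer of $\mathcal L$ when $r = \sigma^2\beta/n$.
(Their printed statement needs a corrected sign and constant, and a restriction on point data; see Sec.~\ref{sec:scope}.)

The theorem is an instance of the correspondence between Bayesian estimation and spline smoothing due to Kimeldorf and Wahba~\cite{KW}.
The proof in~\cite{AB} uses a Mercer expansion to write the energy as a reproducing kernel Hilbert space (RKHS) norm, identifies that space with $H^1_0(\Omega)$, and quotes the correspondence from~\cite{KHSS18}.
There it is obtained by solving both problems in closed form, one by Gaussian conditioning and one by the representer theorem, and comparing the answers.
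The monograph~\cite[Sec.~6.5]{KHSS25} also explains it by viewing both estimators as projections in isometric Hilbert spaces.
Recently, Lee et al.~\cite{LLOK} obtained it from a factorization of the posterior, and Unser~\cite{Unser} treated it for generalized Gaussian processes.
The shortest argument we know solves only one of the two problems.
One derives the formula for the posterior mean, applies the measurements to it to recognize its coefficients as scaled residuals, and then checks optimality.
A calculation of this kind for PDE models appears in~\cite[Sec.~4.6]{NP}.

Our proof solves neither problem.
In the basic example it rests on the fact that
$$
    u(x) - u^0(x) - \frac{1}{\sigma^2\beta}\sum_{i=1}^n \big(y_i - u(x_i)\big)\, k(x,x_i)
$$
has covariance $\beta^{-1}k(x,x_j) - \beta^{-1}k(x,x_j) = 0$ with each $y_j$.
Its conditional expectation is therefore zero, and this is the Euler--Lagrange equation of $\mathcal L$ for the posterior mean.
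The device of combining signal and noise into a variable orthogonal to the observations is not ours.
It underlies the complementary models of Weinert and Desai~\cite{WD} and of Adams, Willsky, and Levy~\cite{AWL} in linear smoothing.
That theory goes on to show that such variables span the whole orthogonal complement of the data.
We need only the orthogonality, because the convexity of $\mathcal L$ supplies uniqueness.

\subsection{Contributions}

\begin{enumerate}
    \item We prove the equivalence theorem of~\cite{AB} from the weak form of eq.~(\ref{eqn:poisson}) and the independence of uncorrelated jointly Gaussian variables.
    The same lines show that the posterior mean lies in $H^1_0(\Omega)$ and that the minimizer exists and is unique.
    \item We show that each difference between our statement and the printed one is necessary.
    \item We prove the other principal result of that paper, the large-data limit of the estimate of $\beta$~\cite[Theorem 5.1]{AB}, without any convergence theory for GP regression.
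\end{enumerate}

\subsection{Outline}

Sec.~\ref{sec:prelim} defines the prior and the posterior mean.
The proof of the main theorem is in Sec.~\ref{sec:proof}, and Sec.~\ref{sec:scope} compares the statement with that of~\cite{AB}.
Model-form error is treated in Sec.~\ref{sec:model}, which can be read independently.

\section{Preliminaries}
\label{sec:prelim}

Write $H = H^1_0(\Omega)$, with inner product $\langle v,w\rangle_H = \int_\Omega \nabla v\cdot\nabla w \: d\Omega$, and let $H'$ be its dual.
For $\ell\in H'$, let $C\ell \in H$ be the weak solution of the Poisson equation with source $\ell$, that is, the Riesz representative
\begin{equation}
    \label{eqn:weak}
    \langle C\ell, v\rangle_H = \ell v \qquad \text{for all } v\in H.
\end{equation}
Thus $u^0 = Cq$, and the Green's function $k$ is by definition the kernel of $C$.

\begin{definition}[Physics-informed prior]
    \label{def:prior}
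    We write $u\sim\mathcal{GP}(u^0,\beta^{-1}k)$ for a jointly Gaussian family $(\ell u)_{\ell\in H'}$ with
    $$
        \E[\ell u] = \ell u^0, \qquad \Cov(\ell u,\ell' u) = \beta^{-1}\ell(C\ell').
    $$
\end{definition}

Such a family exists because $\ell(C\ell') = \langle C\ell, C\ell'\rangle_H$ is symmetric and positive semi-definite.
This is the standard meaning of a Gaussian field with Green's function covariance in any dimension~\cite{Sheffield}.
For $d=1$ it is the usual Brownian bridge.
Indeed, the function $k(t,x) = \min\{t,x\} - tx$ vanishes at $t=0,1$ and satisfies
$$
    \langle k(\cdot,x), v\rangle_H = \int_0^1 \big(\mathbf 1_{\{t<x\}} - x\big)\,v'(t)\,dt = v(x), \qquad v\in H.
$$
So the point evaluation $\delta_x$ belongs to $H'$, with $C\delta_x = k(\cdot,x)$, and $u(x) = \delta_x u$ has mean $u^0(x)$ and covariance $\beta^{-1}k(x,x')$.

\begin{definition}[Posterior mean function]
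    A function $\tilde m\in H$ is the posterior mean function if $\ell\tilde m = \E[\ell u\mid y]$ for all $\ell\in H'$.
\end{definition}

There is at most one such function, and its existence is part of what we prove.
For $d=1$, taking $\ell = \delta_x$ gives the usual $\tilde m(x) = \E[u(x)\mid y]$.
Conditional expectations are taken in the version given by Bayes's rule, which is continuous in $y$ by dominated convergence.
Since $y$ has a positive density, an almost sure identity between them holds for every $y\in\R^n$.

\section{The posterior mean as the minimizer of the loss}
\label{sec:main}

\subsection{Proof by a covariance identity}
\label{sec:proof}

We first show that the posterior mean solves the Poisson equation with its own residuals as additional sources.

\begin{proposition}
    \label{prop:key}
    Let $u\sim\mathcal{GP}(u^0,\beta^{-1}k)$, let the data follow eq.~(\ref{eqn:data}), and put $g_i = CR_i$.
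    Then the posterior mean function exists and satisfies
    \begin{equation}
        \label{eqn:key}
        \tilde m = u^0 + \frac{1}{\sigma^2\beta}\sum_{i=1}^n (y_i - R_i\tilde m)\, g_i .
    \end{equation}
\end{proposition}
\begin{proof}
    For $\ell\in H'$, let $Z = \ell u - \ell u^0 - (\sigma^2\beta)^{-1}\sum_i \gamma_i\,\ell g_i$.
    For each $j$,
    $$
        \Cov(Z,y_j) = \Cov(\ell u, R_j u) - \frac{\sigma^2}{\sigma^2\beta}\,\ell g_j = 0 .
    $$
    As $Z$ is centered and jointly Gaussian with $y$, it follows that $\E[Z\mid y] = 0$.
    In other words,
    $$
        \E[\ell u\mid y] = \ell\left(u^0 + \frac{1}{\sigma^2\beta}\sum_{i=1}^n \E[\gamma_i\mid y]\, g_i\right).
    $$
    The function in parentheses lies in $H$ and does not depend on $\ell$, so it is $\tilde m$.
    Finally, $\gamma_i = y_i - R_i u$ gives $\E[\gamma_i\mid y] = y_i - R_i\tilde m$.
\end{proof}

\begin{theorem}
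    \label{thm:main}
    In the setting of Proposition~\ref{prop:key}, let $r = \sigma^2\beta/n$.
    Then, for every $y\in\R^n$, the posterior mean function $\tilde m$ is the unique minimizer of eq.~(\ref{eqn:loss}) over $H^1_0(\Omega)$.
    In particular, this holds for $d=1$ and $y_i = u(x_i)+\gamma_i$, with arbitrary $x_1,\dots,x_n\in[0,1]$.
\end{theorem}
\begin{proof}
    Let $v\in H$.
    Take the inner product of eq.~(\ref{eqn:key}) with $rv$ and use eq.~(\ref{eqn:weak}) to get
    $$
        \frac1n\sum_{i=1}^n (R_i\tilde m - y_i)\,R_i v + r\langle\tilde m,v\rangle_H - r\int_\Omega qv\:d\Omega = 0 .
    $$
    The left side is the part of $\mathcal L(\tilde m+v)$ that is linear in $v$.
    Hence
    $$
        \mathcal L(\tilde m+v) - \mathcal L(\tilde m) = \frac{1}{2n}\sum_{i=1}^n (R_i v)^2 + \frac r2\|v\|_H^2 ,
    $$
    which is positive unless $v=0$.
\end{proof}

The variable $Z$ is dictated by the loss.
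The gradient of $\mathcal L/r$ in $H$ is the affine map
$$
    v \longmapsto v - u^0 - \frac{1}{\sigma^2\beta}\sum_{i=1}^n (y_i - R_i v)\,g_i,
$$
and $Z$ results from applying $\ell$ and substituting $u$ for $v$.
The usual derivation of the regression formula also exhibits a variable uncorrelated with $y$, namely the prediction error, but that variable involves the inverse covariance matrix of the data.
One then has to eliminate the inverse again to reach eq.~(\ref{eqn:key}).
Working with $Z$ removes both steps.

\subsection{Scope of the theorem}
\label{sec:scope}

Theorem~\ref{thm:main} departs from the printed statement of~\cite[Theorem 3.1]{AB} in three places.

The first is a sign.
That statement has $+qv$ in the energy, whereas the definition of the energy in~\cite[eq.~(1.2)]{AB} has $-qv$, as we do.
By Theorem~\ref{thm:main}, the plus sign gives the posterior mean for the prior centered at $-u^0$.
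By eq.~(\ref{eqn:key}), this equals $\tilde m$ only if $u^0=0$.

The second is the constant in the data term $c\sum_i (R_i v-y_i)^2$, which appears in~\cite{AB} both as $c=1$ and as $c=1/n$.
Rescaling the loss shows that Theorem~\ref{thm:main} covers all $c,r>0$: the minimizer is the posterior mean for $\beta = r/(2c\sigma^2)$.
Different values of $\beta$ do give different means.
For $d=1$, $q=0$, and all $x_i=1/2$, eq.~(\ref{eqn:key}) yields $\tilde m(1/2) = \sum_i y_i/(n+4\sigma^2\beta)$.
So the stated value $r = \sigma^2\beta/n$ forces $c = 1/(2n)$.

The third concerns point measurements, for which~\cite{AB} does not restrict the dimension.
There the kernel is given by the series
\begin{equation}
    \label{eqn:series}
    k(x,x') = 2^d\sum_{\alpha\in\mathbb N^d}\frac{1}{\pi^2|\alpha|^2}\prod_{j=1}^d \sin(\alpha_j\pi x_j)\sin(\alpha_j\pi x_j').
\end{equation}
This represents the Green's function when $|\alpha|$ is the Euclidean norm, while~\cite{AB} writes $|\alpha| = \sum_j\alpha_j$.
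The two readings agree for $d=1$.
For $d\geq2$, under either reading, neither side of the claimed equality exists.

\begin{proposition}
    \label{prop:fail}
    Let $d\geq2$ and $r>0$, let $u^0$ be continuous, and let $R_i v = v(x_i)$ for distinct interior points $x_1,\dots,x_n$.
    \begin{enumerate}[(i)]
        \item The series in eq.~(\ref{eqn:series}) gives $k(x,x)=\infty$ at every interior point $x$, so it is not the covariance of a pointwise defined GP.
        \item The loss $\mathcal L$ has no minimizer among the continuous functions in $H^1_0(\Omega)$, unless $y_i = u^0(x_i)$ for all $i$.
    \end{enumerate}
\end{proposition}
\begin{proof}
    See Appendix~\ref{apdx:A}.
\end{proof}

Both phenomena are known.
The first is a basic feature of the Gaussian free field~\cite{Sheffield}, and the second is the degeneracy of Laplacian regularization described in~\cite{NSZ}.

\begin{remark}
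    Point measurements are admissible in every dimension once the prior is truncated.
    Sec.~\ref{sec:proof} applies word for word with $H$ replaced by a closed subspace, and with $C$ and $u^0=Cq$ defined by eq.~(\ref{eqn:weak}) in that subspace.
    On the span of finitely many Dirichlet eigenfunctions, point evaluations are continuous and the kernel is the corresponding partial sum of the Green's function.
\end{remark}

\section{On the estimate of model-form error}
\label{sec:model}

Alberts and Bilionis also estimate $\beta$ from the data, and show that the estimate measures the distance from $u^0$ to the true field~\cite[Theorem 5.1]{AB}.
Their argument passes to the limit in the derivative of the log-evidence, using Fisher's identity and the convergence theorems of~\cite{Teckentrup}.
We use Riemann sums instead, and we also justify exchanging the limit with the maximization.
The stationarity condition in eq.~(\ref{eqn:score}) below is familiar from the evidence framework of Gull and MacKay~\cite{MacKay}, and so is its large-data approximation~\cite[Sec.~3.5.3]{Bishop}.

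Let $\mathcal F$ be the span of $M$ bounded, Riemann integrable functions that are linearly independent in $L^2(\Omega)$.
Let $\Sigma$ be the compression of $C$ to $\mathcal F$, which is positive definite.
The model is
$$
    p(\beta)\propto\beta^{-a}, \qquad
    \hat u\mid\beta\sim\mathcal N(\hat u^0,\beta^{-1}\Sigma), \qquad
    y\mid\hat u\sim\mathcal N\big((\hat u(x_i))_{i=1}^n,\sigma^2 I\big),
$$
where $a=0$ is the flat prior and $a=1$ is Jeffreys prior.
The actual data are $y_i = u^*(x_i)+\gamma_i$ for a fixed continuous field $u^*$.
As in~\cite{AB}, they are collected on uniform grids whose spacing tends to zero.
Here $\hat u^0$ and $\hat u^*$ denote the $L^2$ projections of $u^0$ and $u^*$ onto $\mathcal F$.
Put
$$
    J_n(\beta) \coloneqq \log p(y\mid\beta)+\log p(\beta), \qquad
    Q \coloneqq \big\langle \hat u^*-\hat u^0,\Sigma^{-1}(\hat u^*-\hat u^0)\big\rangle_{L^2}.
$$

\begin{theorem}
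    \label{thm:model}
    Suppose that $Q>0$ and $M>2a$.
    Almost surely, $J_n$ has a unique maximizer $\beta_n\in(0,\infty)$ for all large $n$, and
    $$
        \beta_n\longrightarrow\frac{M-2a}{Q}.
    $$
\end{theorem}
\begin{proof}
    Choose a basis $e_1,\dots,e_M$ of $\mathcal F$ in which the prior reads $\hat u = \hat u^0+\sum_j\theta_j e_j$ with $\theta\sim\mathcal N(0,\beta^{-1}I)$.
    The coordinates $\theta^*$ of $\hat u^*-\hat u^0$ then satisfy $\|\theta^*\|^2=Q$.
    Let $A_{ij}=e_j(x_i)$ and $b_i=y_i-\hat u^0(x_i)$, and let $G$ be the $L^2$ Gram matrix of the basis.
    The Gaussian vector $A^T\gamma/n$ has covariance $O(1/n)$, so it tends to zero almost surely by the Borel--Cantelli lemma.
    Convergence of Riemann sums now gives $A^TA/n\to G$ and $A^Tb/n\to G\theta^*$.
    Therefore
    $$
        z\coloneqq(A^TA)^{-1}A^Tb\longrightarrow\theta^*,
    $$
    and the eigenvalues $s_j$ of $S\coloneqq\sigma^2(A^TA)^{-1}$ tend to zero, with ratios bounded by a constant $K\geq1$.

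    Since $\|b-A\theta\|^2=\|b-Az\|^2+\|A(z-\theta)\|^2$, the evidence $p(y\mid\beta)$ equals the density of $\mathcal N(0,\beta^{-1}I+S)$ at $z$, up to a factor free of $\beta$.
    Write $z_j$ for the coordinates of $z$ in an orthonormal eigenbasis of $S$, and let $w_j=1/(1+\beta s_j)$.
    Differentiating gives
    \begin{equation}
        \label{eqn:score}
        D_n(\beta)\coloneqq2\beta J_n'(\beta)=\sum_{j=1}^M w_j-2a-\beta\sum_{j=1}^M w_j^2z_j^2 .
    \end{equation}

    Fix $B>KM/Q$.
    On $(0,B]$ we have $w_j\to1$ and $w_j'\to0$ uniformly, so $D_n\to M-2a-\beta Q$ and $D_n'\to-Q$ uniformly.
    For large $n$, then, $D_n$ has exactly one zero $\beta_n$ in $(0,B]$, where it passes from positive to negative, and $\beta_n\to(M-2a)/Q$.
    For $\beta\geq B$, let $s=\max_j s_j$ and $w=1/(1+\beta s)$.
    Then $w\leq w_j\leq Kw$ and $\beta w\geq B/(1+Bs)$, so
    $$
        D_n(\beta)\leq w\left(KM-\frac{B\|z\|^2}{1+Bs}\right).
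    $$
    The bracket does not depend on $\beta$ and tends to $KM-BQ<0$.
    Hence $\beta_n$ is the unique global maximizer for large $n$.
\end{proof}

\begin{remark}
    The remaining cases can be read from eq.~(\ref{eqn:score}).
    If $Q=0$ and $M>2a$, then $D_n$ is eventually positive on any given $(0,B]$, so the estimate tends to infinity.
    If $M\leq2a$, then $D_n<0$ everywhere because $w_j<1$, and the supremum is approached as $\beta\to0$.
    Under Jeffreys prior this agrees with the formula $(M-2)/Q$ for $M=2$, while for $M=1$ the formula is negative and does not apply.
\end{remark}

\section{Conclusions and outlook}

The Brownian bridge posterior mean minimizes the physics-regularized loss because the gradient of that loss is affine and, at the random field, is centered and independent of the data.
This proves the equivalence theorem of~\cite{AB} for all continuous linear measurements in every dimension.
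We also reduced their theorem on model-form error to the sign of one explicit function.
Their results on nonlinear measurements, on convergence of the posterior, and on Wasserstein approximation are neither used nor reproved here.

The Laplacian entered Sec.~\ref{sec:proof} only through eq.~(\ref{eqn:weak}).
The same proof therefore applies to any equation whose weak form is given by a bounded, symmetric, coercive bilinear form, with the solution operator as the prior covariance.
For nonlinear equations the gradient is no longer affine, and the posterior mean and the minimizer need not agree.

\appendix

\section{Proof of Proposition~\ref{prop:fail}}
\label{apdx:A}

For (i), note that for $0<t<1$ the partial sums of $\sum_m\cos(2m\pi t)$ are bounded, so
$$
    \sum_{m=N+1}^{2N}\sin^2(m\pi t)=\frac N2+O(1).
$$
On the block $N<\alpha_1,\dots,\alpha_d\leq2N$ we have $|\alpha|\leq2dN$ under either reading of $|\alpha|$.
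For large $N$, this block therefore contributes at least $c_xN^{d-2}\geq c_x$ to $k(x,x)$, where $c_x>0$ does not depend on $N$.
All terms are nonnegative and the blocks with $N=1,2,4,\dots$ are disjoint, so the series diverges.

For (ii), eq.~(\ref{eqn:weak}) gives $E(v)=E(u^0)+\frac12\|v-u^0\|_H^2$.
Thus $\mathcal L(v)\geq rE(u^0)$, with equality only if $v=u^0$ and $u^0(x_i)=y_i$ for all $i$.
It remains to show that $rE(u^0)$ is the infimum.
For $0<\varepsilon<1$, let $\phi_\varepsilon$ be the continuous function equal to $1$ for $\|x\|\leq\varepsilon^2$, to $0$ for $\|x\|\geq\varepsilon$, and to $\log(\varepsilon/\|x\|)/\log(1/\varepsilon)$ in between.
With $\omega_d$ the area of the unit sphere in $\R^d$, and using $d\geq2$,
$$
    \int_{\R^d}\|\nabla\phi_\varepsilon\|^2\,dx
    =\frac{\omega_d}{\log^2(1/\varepsilon)}\int_{\varepsilon^2}^{\varepsilon}t^{d-3}\,dt
    \leq\frac{\omega_d}{\log(1/\varepsilon)}\longrightarrow0 .
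$$
For small $\varepsilon$, the function
$$
    v_\varepsilon=u^0+\sum_{i=1}^n\big(y_i-u^0(x_i)\big)\,\phi_\varepsilon(\cdot-x_i)
$$
is continuous, belongs to $H$, and fits the data exactly.
Since $\|v_\varepsilon-u^0\|_H\to0$, we obtain $\mathcal L(v_\varepsilon)\to rE(u^0)$. \qed

\end{document}
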